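\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Mmar}{M^{\mathrm{mar}}}
\newcommand{\Mrel}{M^{\mathrm{rel}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}

\title[Decision regions of the expected classifier]{Decision regions of the expected classifier and a Szemer\'edi--Trotter bound for stochastic ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

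\begin{document}

\begin{abstract}
A ReLU network written as a difference $f-g$ of tropical polynomials has at most $\cN(f)$ positive decision regions, where $\cN(f)$ is the number of linear regions of $f$. We determine how much of this bound passes to the expected classifier (EC) that Caprio and Mukherjee associate with a stochastic network. Let the inputs lie in $\R^d$ and let $\E\cN(f)\le N$. The largest possible number of positive regions of the EC with margin $t$ has order $(N/t)^d$. If we count only regions that are detected and separated with pointwise error probability at most $p$, there can still be order $N(1+pN)^{d-1}$ of them, even when $\cN(f)$ is constant. We prove a matching upper bound up to a polylogarithmic factor, which disappears when $d=2$, when there is one hidden layer, or when $p$ has the order of a fixed power of $N$. For integer $N$, a bound independent of $d$ exists if and only if $pN<(1-p)^2$.
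\end{abstract}

\maketitle

\section{Introduction}

A stochastic neural network has random parameters, so it gives a random label to each input. The usual way to obtain a single label is to average the score over the parameters and then apply a threshold. Caprio and Mukherjee \cite{CM} call the result the \emph{expected classifier} (EC). They bound the probability that it disagrees with the network \cite[Proposition 7]{CM}.

They also study the decision regions of stochastic networks with ReLU activations. Zhang, Naitzat and Lim \cite{ZNL} showed that a ReLU network with integer weights is a difference $f-g$ of tropical polynomials. They deduced that it has at most $\cN(f)$ connected positive regions, where $\cN(f)$ counts the linear regions of $f$. For a stochastic network $\cN(f)$ is random, and \cite[Proposition 13]{CM} is a Hoeffding inequality for it.

Taken together, these results suggest a stronger one. A typical realization has at most about $\E\cN(f)$ positive regions, and the EC usually agrees with a typical realization. One may therefore hope that the EC has at most about $\E\cN(f)$ positive regions too, at least if we ignore the places where the agreement is poor. This is not claimed in \cite{CM}. We show that it is false, find the order of the worst case, and identify the level of agreement at which it becomes true.

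\subsection{Previous work}

Work on the geometry of random ReLU networks has concentrated on single realizations. Hanin and Rolnick \cite{HR} bound the mean number of activation regions. \"Ozkan and Hirsch \cite{OH} study the size of the set of kinks, and \cite{TBC} studies a tropical measure of the complexity of the decision boundary. We know of no earlier bound on the number of regions of the EC in terms of the complexity of the realizations.

It is familiar that adding piecewise linear functions can multiply their numbers of linear regions. Sharp bounds are given in \cite{MRZ}, but they grow with the number of summands, whereas an expectation may involve infinitely many. For a Lipschitz function on a cube, the number of peaks of prominence $t$ is $O(t^{-d})$ \cite{CEHM}. That estimate depends on the Lipschitz constant and on the size of the cube, and $\cN(f)$ controls neither.

Our closest predecessors are in incidence geometry. The exponents in Theorem \ref{thm:rel} are those of the Szemer\'edi--Trotter theorem \cite{ST} and of its analogues for varieties of bounded degree \cite{FPSSZ}. Those upper bounds do not apply here, because our sets are polyhedra with arbitrarily many facets. We use Matou\v{s}ek's partition theorem \cite{Mat92} and the centerpoint argument with which Matou\v{s}ek and Wagner \cite{MW} construct weak $\varepsilon$-nets. We also use the sampling argument of Clarkson \cite{Cla} and of G\"artner and Welzl \cite{GW}. Our main example is built on the lattice vectors of B\'ar\'any, Harcos, Pach and Tardos \cite{BHPT}, which Brass and Knauer \cite{BK} used to produce many point--hyperplane incidences.

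\subsection{Contributions}

We first state the results informally. The input dimension is $d\ge2$, and $N$ is an upper bound on $\E\cN(f)$.

\begin{proposition}\label{inf1}
The EC can have order $(N/t)^d$ positive regions in which the expected score exceeds the threshold by $t$, and it cannot have more.
\end{proposition}

The precise statement is Theorem \ref{thm:mar}. The example has one hidden layer, bounded integer weights and constant $\cN(f)$. Hence no strengthening of the concentration inequality for $\cN(f)$ can yield a bound of order $N$ for the EC.

Our main result describes what is gained if the classification error of the EC is also small.

\begin{proposition}\label{inf2}
The EC can have order $N(1+pN)^{d-1}$ positive regions that are detected and separated with error probability at most $p$. This is optimal up to a polylogarithmic factor. It is optimal up to a constant if $d=2$, if there is one hidden layer, or if $p$ has order $N^{-\alpha}$ for a fixed $\alpha\ge0$.
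\end{proposition}

This is Theorem \ref{thm:rel} and Corollary \ref{cor:exp}. In particular, a bound of order $N$ holds exactly when $p=O(1/N)$. The upper bound comes from an incidence theorem for disjoint convex sets, Theorem \ref{thm:inc}.

\begin{proposition}\label{inf3}
For integer $N$, the number of regions in Proposition \ref{inf2} has a bound independent of the dimension if and only if $pN<(1-p)^2$.
\end{proposition}

This is Theorem \ref{thm:free}.

Section \ref{sec:mar} treats regions with a margin, and section \ref{sec:rel} treats regions with a small error. Section \ref{sec:ex} describes the extremal networks, and section \ref{sec:concl} concludes. Appendix \ref{app:tools} collects facts about convex sets. The results of the paper are proved in appendix \ref{app:proofs}.

\subsection{Notation}

A \emph{stochastic network} is a feedforward ReLU network $\nu:\R^d\to\R$ with a linear output layer, random integer weights and random real biases, as in \cite[Section 4]{CM}. The parameters may be dependent. The network comes with a measurable representation
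\[
\nu=f-g,\qquad f=\max_{1\le i\le\cN(f)}\ell_i,
\]
where $f$ and $g$ are tropical polynomials and the $\ell_i$ are the distinct affine pieces of $f$. Our upper bounds use nothing about $g$ except its convexity.

Write $\sigma(u)=\max\{u,0\}$. For a network with one hidden layer, the \emph{standard representation} is the one given by the recursion in \cite{ZNL,CM}. Up to affine summands, it puts the neurons with positive output weight in $f$ and those with negative output weight in $g$.

The score function $s$ is an increasing bijection from $\R$ to $(0,1)$, such as the logistic function. The decision threshold is $1/2$, and $\theta=s^{-1}(1/2)$. Put
\[
\phi(x)=\E\,s(\nu(x)),\qquad \pi(x)=P(\nu(x)>\theta).
\]
Here the input $x$ is fixed and the parameters are random. This is how we read the expectation in \cite[Section 2.2]{CM}. The function $\phi$ is continuous, and $\pi$ is lower semicontinuous by Fatou's lemma.

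The EC labels $x$ positive if $\phi(x)>1/2$ and negative if $\phi(x)<1/2$. Its \emph{positive regions} are the connected components of $\{\phi>1/2\}$. Its \emph{classification error} $\err(x)$ is the probability that the network gives the other label. Thus $\err(x)=1-\pi(x)$ at positive inputs and $\err(x)=\pi(x)$ at negative inputs.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Regions with a margin}\label{sec:mar}

A positive region of the EC has \emph{margin} $t$ if it contains a point with $\phi\ge1/2+t$. At such a point, the argument of \cite[Proposition 7]{CM} gives $\err(x)\le\exp(-2t^2)$. Let $\Mmar_d(N,t)$ be the supremum of the number of positive regions with margin $t$, over all stochastic networks on $\R^d$ with $\E\cN(f)\le N$.

\begin{theorem}\label{thm:mar}
For $d\ge2$, $N\ge3$ and $0<t\le1/4$,
\[
c\left(\frac Nt\right)^d\le\Mmar_d(N,t)\le2\left(\frac{2eN}{t}\right)^d .
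\]
The lower bound is attained by a network with one hidden layer and finitely many realizations, in its standard representation, for which $\cN(f)$ and $\cN(g)$ are constants not exceeding $N$.
\end{theorem}

Letting $t\to0$ shows that the total number of positive regions of the EC has no bound in terms of $N$ and $d$. Any positive margin restores a bound, with no assumption on the depth, the size of the weights or the input domain.

\section{Regions with a small classification error}\label{sec:rel}

The estimate $\exp(-2t^2)$ is bounded away from zero. One might suspect that the extra regions in Theorem \ref{thm:mar} exist only because the EC approximates the network poorly. To test this, we require a small error both inside the regions and on the sets that separate them.

\begin{definition}\label{def:rel}
Let $0<p\le1/4$. A family $R_1,\dots,R_M$ of positive regions of the EC is \emph{$p$-reliable} if there are points $x_i\in R_i$, called \emph{witnesses}, such that
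\begin{itemize}
\item[(i)] $\err(x_i)\le p$ for every $i$;
\item[(ii)] for $i\ne j$, every path from $x_i$ to $x_j$ contains a point $z$ with $\phi(z)<1/2$ and $\err(z)\le p$.
\end{itemize}
We write $\Mrel_d(N,p)$ for the supremum of $M$ over all such families and all stochastic networks on $\R^d$ with $\E\cN(f)\le N$.
\end{definition}

\subsection{Fixed input dimension}

The following is our main result.

\begin{theorem}\label{thm:rel}
Let $d\ge2$, $N\ge3$ and $0<p\le1/4$. Then
\[
c\,N(1+pN)^{d-1}\le\Mrel_d(N,p)\le C\,N(1+pN)^{d-1}\Lambda^{C},
\]
where
\[
\Lambda=\min\left\{\frac1p,\ 1+\frac{\log N}{\log(1/p)}\right\}.
\]
The lower bound is attained by a network of the kind described in Theorem \ref{thm:mar}. The factor $\Lambda^C$ can be omitted if $d=2$. It can also be omitted, in every dimension, for networks with one hidden layer in their standard representation.
\end{theorem}

\begin{corollary}\label{cor:exp}
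Fix $d\ge2$ and $\alpha\ge0$. Up to constant factors depending on $d$ and $\alpha$,
\[
\Mrel_d\left(N,\tfrac14N^{-\alpha}\right)\asymp N^{\max\{1,\ d-(d-1)\alpha\}} .
\]
\end{corollary}

So a constant error level, however small, still allows order $N^d$ regions. The exponent decreases linearly in $\alpha$ and reaches the value $1$ of \cite{ZNL} when the error has order $1/N$.

Theorem \ref{thm:rel} also gives a lower bound on the cost of removing the randomness. Suppose a deterministic network $f'-g'$ agrees with the EC wherever $\err\le p$. Then it places the witnesses in different positive regions. For our example this forces $\cN(f')\ge cN(1+pN)^{d-1}$.

\subsection{An incidence bound for disjoint convex sets}

The positive set $\{\nu>\theta\}$ is the disjoint union of the $\cN(f)$ sets
\begin{equation}\label{eq:K}
K_i=\{x:\ \ell_i(x)>\ell_j(x)\text{ for }j<i,\ \ \ell_i(x)\ge\ell_j(x)\text{ for }j>i,\ \ \ell_i(x)-g(x)>\theta\}.
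\end{equation}
Each $K_i$ is convex because $g$ is convex. If two witnesses lie in the same $K_i$, then the network is positive on the segment between them. By Definition \ref{def:rel}(ii), this has probability at most $p$.

This motivates the following condition on a finite set $X\subset\R^d$ and a random finite family $\cK$ of pairwise disjoint convex sets:
\begin{equation}\label{eq:H}
\begin{aligned}
&P(x\text{ lies in a member of }\cK)\ge q &&\text{for all }x\in X,\\
&P(x\text{ and }y\text{ lie in the same member of }\cK)\le p &&\text{for all distinct }x,y\in X.
\end{aligned}
\end{equation}
The witnesses of a $p$-reliable family and the sets \eqref{eq:K} satisfy \eqref{eq:H} with $q=1-p$.

\begin{theorem}\label{thm:inc}
For each $d\ge2$ there is $p_0>0$ with the following property. If \eqref{eq:H} holds with $q=1/2$ and $0<p\le p_0$, and $\E|\cK|\le N$ for some $N\ge1$, then
\[
|X|\le C\,N(1+pN)^{d-1}\left(1+\frac{\log N}{\log(1/p)}\right)^{C}.
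\]
\end{theorem}

To compare this with \cite{ST}, take $n$ lines in the plane that fall into $m$ parallel classes, and let $\cK$ be a uniformly chosen class. Then $N=n/m$ and $p=1/m$, so $N(1+pN)=n/m+n^2/m^3$. This is the Szemer\'edi--Trotter bound for the number of points lying on at least $m/2$ of the lines.

In Theorem \ref{thm:inc}, disjointness takes the place of the usual assumption of bounded degree, and it cannot be dropped. Indeed, color the vertices of any convex polygon independently and uniformly with $N$ colors, and take the convex hulls of the color classes. Both inequalities in \eqref{eq:H} then hold with $q=1$ and $p=1/N$, whatever the number of vertices.

\subsection{Arbitrary input dimension}

When $d$ is allowed to grow, the transition near $p=1/N$ can be located exactly.

\begin{theorem}\label{thm:free}
Let $N\ge1$ be an integer and let $0<p\le1/4$. If $pN<(1-p)^2$, then for every $d$
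\[
\Mrel_d(N,p)\le\frac{N}{(1-p)^2-pN}.
\]
If $pN\ge(1-p)^2$, then $\Mrel_d(N,p)\ge d$ for every $d$.
\end{theorem}

As $p\to0$ the first bound tends to $N$, which is the bound of \cite{ZNL} for deterministic networks.

\section{Examples: stochastic ReLU networks with one hidden layer}\label{sec:ex}

The lower bounds in Theorems \ref{thm:mar} and \ref{thm:rel} use the same architecture. Choose two score levels $0<s_0<s_1<1$, and put $\beta=s^{-1}(s_0)$ and $H=s^{-1}(s_1)-\beta$. Choose an integer $\lambda>2H$, and put $\delta=H/\lambda<1/2$. For a finite set $J\subset\Z$, define
\[
h_J(y)=\beta+\sum_{j\in J}\max\{0,\ H-\lambda|y-j|\}.
\]
The summands have disjoint supports. The function $s\circ h_J$ takes values in $[s_0,s_1]$. It equals $s_1$ on $J$, and it equals $s_0$ at distance at least $\delta$ from $J$. For $v\in\Z^d\setminus\{0\}$, let
\begin{equation}\label{eq:net}
\nu(x)=h_J(\langle v,x\rangle).
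\end{equation}
Since $\max\{0,H-|u|\}=\sigma(u+H)-2\sigma(u)+\sigma(u-H)$, this is a network with one hidden layer of $3|J|$ neurons and with integer weights. In its standard representation, $f$ bends on the parallel hyperplanes $\langle v,x\rangle=j\pm\delta$, and $g$ bends on the hyperplanes $\langle v,x\rangle=j$. Hence
\begin{equation}\label{eq:count}
\cN(f)=2|J|+1,\qquad\cN(g)=|J|+1 .
\end{equation}

\subsection{A network with many regions of given margin}

In the first example both $v$ and $J$ are random.

\begin{proposition}\label{prop:grid}
Let $d\ge2$ and $0<t\le1/(2d)$, and let $k\ge1$ be an integer. Put
\[
m=\lfloor1/(2dt)\rfloor,\qquad s_0=\tfrac12-(d-1)t,\qquad s_1=s_0+dmt.
\]
Let $v$ be a uniformly chosen standard basis vector. Independently, let $J$ be uniform among the $m$ blocks of $k$ consecutive integers that partition $\{1,\dots,mk\}$. Then the EC of \eqref{eq:net} has at least $(mk)^d$ positive regions with margin $t$.
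\end{proposition}

\subsection{A network with many reliable regions}

In the second example only $v$ is random. Each realization covers an integer grid by thin parallel slabs. Short normal vectors keep the number of slabs small. Normal vectors in general position ensure that, just off a grid point, few realizations are positive. The next lemma, from \cite{BHPT}, provides vectors with both properties.

\begin{lemma}\label{lem:vec}
For every prime $m\ge d$ there is a set $V\subset\Z^d$ of $m$ vectors such that any $d$ of them are linearly independent and $\|v\|_\infty\le m^{1-1/d}$ for all $v\in V$.
\end{lemma}

\begin{proposition}\label{prop:lat}
Let $d\ge2$ and $0<p\le1/4$. Let $m\ge d/p$ be prime and let $n\ge1$ be an integer. Take $s_0=1/8$, $s_1=7/8$ and
\[
J=\{j\in\Z:|j|\le dnm^{1-1/d}\},
\]
and let $v$ be uniform on the set $V$ of Lemma \ref{lem:vec}. If $\lambda$ is large enough, the points of $\{1,\dots,n\}^d$ are the witnesses of a $p$-reliable family for \eqref{eq:net}. Each of these $n^d$ regions has margin $3/8$.
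\end{proposition}

\section{Conclusion}\label{sec:concl}

The tropical bound on the number of decision regions does not pass from a stochastic ReLU network to its expected classifier. At any constant error level it degrades from $N$ to $N^d$, even if $\cN(f)$ does not fluctuate at all. It is recovered when the error has order $1/N$, and the transition follows the exponents of point--hyperplane incidence problems.

One gap remains. If $d\ge3$, the network is deep, and $p$ tends to zero more slowly than every power of $N$, then the two sides of Theorem \ref{thm:rel} differ by a factor of at most $(\log N)^C$. We do not know whether this factor is needed. Remark \ref{rem:act} shows that it is not needed if $N$ counts activation regions instead of linear regions of $f$.

\appendix

\section{Convex sets and partitions}\label{app:tools}

The facts in this appendix are known; see \cite{Mat92,MatBook,MW}. The \emph{lowest point} of a nonempty compact subset of $\R^d$ is its minimum in the lexicographic order.

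\begin{lemma}\label{lem:lex}
Suppose finitely many compact convex sets in $\R^d$ have a nonempty intersection, with lowest point $z$. Then $z$ is the lowest point of the intersection of at most $d$ of them.
\end{lemma}

\begin{proof}
The points lexicographically smaller than $z$ form a convex set $O$. Adding $O$ to the family makes the intersection empty. By Helly's theorem, some subfamily with at most $d+1$ members has empty intersection. This subfamily must include $O$, since all the other sets contain $z$.
\end{proof}

A \emph{centerpoint} of a finite set $T\subset\R^d$ is a point $z$ such that every closed half-space containing $z$ contains at least $|T|/(d+1)$ points of $T$.

\begin{lemma}\label{lem:center}
For every set $W\subset\R^d$ of $u$ points, there is a set $Z$ of at most $u^{d(d+1)}$ points that contains a centerpoint of every nonempty $T\subset W$.
\end{lemma}

\begin{proof}
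Consider the subsets $T'\subset T$ with $|T'|>d|T|/(d+1)$. Any $d+1$ of them have a common element, so by Helly's theorem all their convex hulls have a common point. Let $z$ be the lowest one. If a closed half-space containing $z$ held fewer than $|T|/(d+1)$ points of $T$, the remaining points would form a set $T'$ whose hull misses $z$. So $z$ is a centerpoint.

By Lemma \ref{lem:lex}, $z$ is the lowest point of the intersection of at most $d$ of the hulls. By Carath\'eodory's theorem, each of these can be shrunk to the hull of at most $d+1$ points of $W$ that still contains $z$. Thus $z$ is determined by a list of $d(d+1)$ points of $W$, with repetitions allowed.
\end{proof}

A closed half-space \emph{splits} a set if it contains some but not all of its points.

\begin{theorem}[{\cite[Theorem 3.1]{Mat92}}]\label{thm:part}
For $d\ge2$ there is $C_0=C_0(d)$ with the following property. Let $S\subset\R^d$ be finite, and let $m$ be an integer with $2\le m<|S|$. Then $S$ has a partition into groups $S_j$ with $m\le|S_j|<2m$ such that every closed half-space splits at most $C_0(|S|/m)^{1-1/d}$ groups.
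\end{theorem}

In \cite{Mat92} each group is enclosed in a simplex, and the bound is on the number of simplices that a hyperplane meets without containing. If a half-space splits a group, its boundary meets the enclosing simplex in this way. This gives the form stated above.

\section{Proofs}\label{app:proofs}

\subsection{The examples}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
We have $m\ge1$ and $0<s_0<s_1\le1-(d-1)t<1$, so the network is well defined. Put
\[
\tau(y)=\frac{s(h_{\{1,\dots,mk\}}(y))-s_0}{s_1-s_0}\in[0,1].
\]
Then $\tau=1$ on $\{1,\dots,mk\}$ and $\tau=0$ on $\Z+1/2$. The tents belonging to different blocks have disjoint supports, so
\[
\phi(x)=s_0+\frac{s_1-s_0}{dm}\sum_{i=1}^d\tau(x_i)=\frac12-(d-1)t+t\sum_{i=1}^d\tau(x_i).
\]
Hence $\phi=1/2+t$ on $\{1,\dots,mk\}^d$, while $\phi\le1/2$ whenever some coordinate lies in $\Z+1/2$. Every path between two different grid points contains a point of the latter kind.
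\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vec}]
For $a\in\{0,\dots,m-1\}$, the lattice $\Z(1,a,\dots,a^{d-1})+m\Z^d$ has determinant $m^{d-1}$. By Minkowski's theorem it contains a nonzero vector $v_a$ with $\|v_a\|_\infty\le m^{1-1/d}<m$. This vector is nonzero modulo $m$, so modulo $m$ it is a nonzero multiple of $(1,a,\dots,a^{d-1})$. By Vandermonde's formula, the determinant of any $d$ of the vectors $v_a$ is nonzero modulo $m$, and hence nonzero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lat}]
Let $x\in\{1,\dots,n\}^d$. For every $v\in V$ we have $\langle v,x\rangle\in J$. Thus $s(\nu(x))=7/8$ in every realization, so $\phi(x)=7/8$ and $\err(x)=0$.

Put $\rho=1/(3\max_{v\in V}\|v\|_2)\le1/3$. Any $d$ vectors of $V$ are independent. By compactness there is therefore $\delta_0>0$ such that, whenever $\|z\|_2=\rho$, at most $d-1$ vectors $v\in V$ satisfy $|\langle v,z\rangle|<\delta_0$. Take $\lambda$ so large that $\delta\le\delta_0$.

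Let $\|z\|_2=\rho$. Since $|\langle v,z\rangle|\le1/3$, the distance from $\langle v,x+z\rangle$ to $\Z$ equals $|\langle v,z\rangle|$. So $s(\nu(x+z))=1/8$ with probability at least $1-(d-1)/m\ge1-p$. It follows that
\[
\phi(x+z)\le\frac18+\frac{3p}4<\frac12,\qquad\err(x+z)\le p .
\]
Every path from $x$ to another grid point meets the sphere of radius $\rho$ about $x$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:mar} and \ref{thm:rel}]
Put $k=\lfloor(N-1)/2\rfloor$. Then $k\ge N/5$ and $2k+1\le N$.

We begin with Theorem \ref{thm:rel}. If $pN<14d^2$, use the deterministic network \eqref{eq:net} with $v=e_1$, $|J|=k$, $s_0=1/8$ and $s_1=7/8$. Its $k$ positive regions are $p$-reliable, and $k\ge cN(1+pN)^{d-1}$.

If $pN\ge14d^2$, choose a prime $m\in[d/p,2d/p]$ and put
\[
n=\left\lfloor\frac{N}{7dm^{1-1/d}}\right\rfloor .
\]
Then $n\ge1$, because $N/(7dm)\ge pN/(14d^2)\ge1$. By \eqref{eq:count}, the network of Proposition \ref{prop:lat} has $\cN(g)\le\cN(f)\le4dnm^{1-1/d}+3\le N$. It has a $p$-reliable family of size
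\[
n^d\ge\frac{N^d}{(14d)^dm^{d-1}}\ge c\,p^{d-1}N^d\ge c\,N(1+pN)^{d-1}.
\]

We turn to Theorem \ref{thm:mar}. If $t\le1/(2d)$, Proposition \ref{prop:grid} gives at least $(N/(20dt))^d$ regions with margin $t$. If $1/(2d)<t\le1/4$, use the networks just described with $p=1/4$. They have at least $cN^d\ge c(N/t)^d$ regions with margin $3/8$.
\end{proof}

\subsection{The upper bound for regions with a margin}

The next lemma does not require the convex sets to be disjoint.

\begin{lemma}\label{lem:sample}
Let $\cK$ be a random finite list of compact convex subsets of a fixed closed ball $B\subset\R^d$, with $\E|\cK|\le N$ and $N\ge1$. Put $\psi(x)=P(x\in\bigcup\cK)$. Let $a\ge0$ and $0<t\le1$, and let $X\subset B$ be a finite set on which $\psi\ge a+t$. Suppose that every path between two different points of $X$ contains a point with $\psi\le a$. Then $|X|\le2(2eN/t)^d$.
\end{lemma}

\begin{proof}
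Put $m=\lfloor2d/t\rfloor\ge d$, and let $\cK_1,\dots,\cK_{m+1}$ be independent copies of $\cK$. Fix $x\in X$. Let $Q_j$ be the first member of $\cK_j$ that contains $x$, and let $Q_j=B$ if there is none. Let $z_x$ be the lowest point of $Q_1\cap\dots\cap Q_m$.

Call an index $j\le m+1$ \emph{essential} if omitting $Q_j$ changes the lowest point of $Q_1\cap\dots\cap Q_{m+1}$. By Lemma \ref{lem:lex}, at most $d$ indices are essential. If $z_x\notin Q_{m+1}$, then $m+1$ is essential. By exchangeability,
\[
P(z_x\notin Q_{m+1})\le\frac d{m+1}\le\frac t2 .
\]
Call $x$ \emph{good} if $P(z_x\notin Q_{m+1}\mid\cK_1,\dots,\cK_m)<t$. By Markov's inequality, $x$ is good with probability at least $1/2$.

Condition on $\cK_1,\dots,\cK_m$, and suppose that $x$ is good. With conditional probability greater than $\psi(x)-t\ge a$, some member of $\cK_{m+1}$ contains both $x$ and $z_x$. By convexity, $\psi>a$ on the segment from $x$ to $z_x$. The assumption on paths now shows that different good points $x$ have different points $z_x$.

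By Lemma \ref{lem:lex}, every $z_x$ is the lowest point of the intersection of $B$ with at most $d$ sets, taken from different lists among $\cK_1,\dots,\cK_m$. We count these choices and use independence:
\[
\frac{|X|}2\le\E\sum_{\substack{I\subset\{1,\dots,m\}\\|I|\le d}}\ \prod_{j\in I}|\cK_j|
\le N^d\sum_{i=0}^d\binom mi\le\left(\frac{emN}d\right)^d\le\left(\frac{2eN}t\right)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:mar}]
Take finitely many positive regions with margin $t$, and choose in each a point with $\phi\ge1/2+t$. Let $B$ be a closed ball containing these points. Let $U$ be uniform on $(0,1)$ and independent of the network. The $\cN(f)$ sets
\[
\{x\in B:\ \ell_i(x)-g(x)\ge s^{-1}(U)\}
\]
are compact and convex. Their union contains a given $x\in B$ with probability $P(s(\nu(x))\ge U)=\phi(x)$. Lemma \ref{lem:sample} applies with $a=1/2$.
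\end{proof}

\subsection{The incidence bound}

Assume \eqref{eq:H}. For $S\subset X$, let $w(S)$ be the expected number of members of $\cK$ that meet $S$. Then $w$ is monotone under inclusion, and $w(X)\le\E|\cK|$. By the Cauchy--Schwarz inequality,
\[
(q|S|)^2\le\Big(\E\sum_{K\in\cK}|K\cap S|\Big)^2\le w(S)\,\E\sum_{K\in\cK}|K\cap S|^2\le w(S)\left(|S|+p|S|^2\right).
\]
Therefore
\begin{equation}\label{eq:cs}
w(S)\ge\frac{q^2|S|}{1+p|S|}.
\end{equation}
This estimate uses no geometry, and it stops improving once $|S|$ exceeds $1/p$. The next lemma extends it to larger sets.

Put $D=d(d+1)$. Call a pair $(m,w)$ \emph{valid} if $m\ge2$ is an integer and $w(S)\ge w$ for every $S\subset X$ with $|S|\ge m$.

\begin{lemma}\label{lem:step}
There is $c_1=c_1(d)\in(0,1]$ with the following property. If $(m,w)$ is valid and $r\ge1$ is an integer with $2(2r)^D\le w$, then $(2rm,\ c_1r^{1/d}w)$ is valid.
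\end{lemma}

\begin{proof}
It is enough to consider $S\subset X$ with $|S|=2rm$. By Theorem \ref{thm:part}, $S$ has a partition into groups $S_1,\dots,S_u$, with $r\le u\le2r$ and $|S_j|\ge m$, such that every closed half-space splits at most $\kappa=C_0(2r)^{1-1/d}$ groups. Fix a point $y_j\in S_j$ for each $j$. Let $Z$ be the set given by Lemma \ref{lem:center} for $\{y_1,\dots,y_u\}$.

We claim that a convex set $K$ meeting more than $(d+1)\kappa$ groups contains a point of $Z$. Let $I$ index the groups that it meets, and choose $x_j\in K\cap S_j$ for $j\in I$. Let $z\in Z$ be a centerpoint of $\{y_j:j\in I\}$. Suppose that $z\notin\conv\{x_j:j\in I\}$. Then some closed half-space contains $z$ and none of the $x_j$. It contains $y_j$ for at least $|I|/(d+1)>\kappa$ indices $j\in I$, and it splits each of the corresponding groups. This contradiction shows that $z\in K$.

The members of $\cK$ are disjoint, so at most $|Z|\le u^D\le w/2$ of them meet more than $(d+1)\kappa$ groups. Each of these meets at most $u$ groups. Counting the pairs $(K,j)$ with $K\cap S_j\ne\emptyset$ and taking expectations gives
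\[
uw\le\sum_{j=1}^uw(S_j)\le(d+1)\kappa\,w(S)+\frac{uw}2 .
\]
Hence $w(S)\ge rw/(2(d+1)\kappa)\ge c_1r^{1/d}w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inc}]
If $pN<1/8$, then \eqref{eq:cs} with $S=X$ gives $|X|(1/4-pN)\le N$, so $|X|\le8N$. Assume from now on that $pN\ge1/8$.

By \eqref{eq:cs}, the pair $(m_0,w_0)=(\lceil1/p\rceil,1/(8p))$ is valid. Define
\[
r_i=\left\lfloor\tfrac12(w_i/2)^{1/D}\right\rfloor,\qquad m_{i+1}=2r_im_i,\qquad w_{i+1}=c_1r_i^{1/d}w_i .
\]
Put $\gamma=1/(2dD)$. If $p_0$ is small enough, then $w_0\ge p^{-1/2}$, and induction gives $r_i\ge1$ and $w_{i+1}\ge w_i^{1+\gamma}$ for all $i$. All the pairs $(m_i,w_i)$ are valid by Lemma \ref{lem:step}. At each step the ratio $m_i/w_i^d$ is multiplied by $C_1=2/c_1^d$, so
\begin{equation}\label{eq:ratio}
\frac{m_i}{w_i^d}=C_1^i\,\frac{m_0}{w_0^d}\le C\,C_1^i\,p^{d-1}.
\end{equation}

Since $w_0\le N$, there is a last index $k$ with $w_k\le N$. It satisfies
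\begin{equation}\label{eq:levels}
(1+\gamma)^k\le\frac{\log N}{\log w_0}\le\frac{2\log N}{\log(1/p)} .
\end{equation}
Let $r$ be the least positive integer with $c_1r^{1/d}w_k>N$. Then $r\le r_k$, because $w_{k+1}>N$. Also $r\le2(N/(c_1w_k))^d$, because $N/(c_1w_k)\ge1$. By Lemma \ref{lem:step}, every $S\subset X$ with at least $2rm_k$ points has $w(S)>N$. Since $w(X)\le N$, we conclude from \eqref{eq:ratio} that
\[
|X|<2rm_k\le C\,N^d\,\frac{m_k}{w_k^d}\le C\,C_1^k\,p^{d-1}N^d .
\]
By \eqref{eq:levels}, $C_1^k\le(2\log N/\log(1/p))^C$.
\end{proof}

\subsection{The upper bound for reliable regions}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:rel}]
Let $X$ be the set of witnesses of a $p$-reliable family. We use only the following two facts:
\begin{equation}\label{eq:facts}
\begin{gathered}
\pi>1/2\text{ on }X,\\
\text{every path between two points of }X\text{ contains a point with }\pi\le p .
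\end{gathered}
\end{equation}
They imply \eqref{eq:H} with $q=1/2$ for the sets \eqref{eq:K}.

\emph{The general case.} Let $B$ be a closed ball containing $X$. Consider the compact convex sets $\{x\in B:\ell_i(x)-g(x)\ge\theta+\varepsilon\}$. The probability $\psi(x)$ that they cover $x$ is at most $\pi(x)$. For small $\varepsilon>0$ we have $\psi\ge1/2$ on $X$. Lemma \ref{lem:sample} with $a=t=1/4$ gives
\begin{equation}\label{eq:coarse}
|X|\le2(8eN)^d\le C\,N(1+pN)^{d-1}p^{-(d-1)} .
\end{equation}
This proves the bound when $\Lambda=1/p$, and also when $p>p_0$. In the remaining case the bound is Theorem \ref{thm:inc}.

\emph{The plane, and networks with one hidden layer.} By \eqref{eq:coarse} we may assume that $p\le1/16$. The set $\{\pi>1/2\}$ is open. Moving each witness inside a small ball contained in this set preserves \eqref{eq:facts}. By Fubini's theorem, we may therefore assume that almost surely no two affine pieces of $f$ agree at a point of $X$.

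We claim that almost every realization has a list of at most $3\cN(f)$ hyperplanes, possibly with repetitions, such that for every $S\subset X$
\begin{equation}\label{eq:walls}
\#\{\text{linear regions of }f\text{ meeting }S\}\le1+\#\{\text{listed hyperplanes separating two points of }S\}.
\end{equation}

If $d=2$, list the line spanned by each edge of the subdivision into linear regions. The regions are convex, so their adjacency graph is simple and planar, and there are at most $3\cN(f)$ edges. No point of $X$ lies on a listed line. Perturb the points of $S$, without crossing a listed line, so that the segments joining them avoid the vertices of the subdivision. The regions and edges met by these segments form a connected graph that includes every region meeting $S$. Each of these edges spans a line that separates two points of $S$. This proves \eqref{eq:walls}.

If there is one hidden layer, the linear regions of $f$ in the standard representation are the cells of a hyperplane arrangement. Insert the hyperplanes in turn, cutting one cell at a time. This gives a binary tree with $\cN(f)$ leaves. List the hyperplane used at each of its $\cN(f)-1$ internal nodes. If $S$ meets $j\ge1$ leaves, then it meets both children of exactly $j-1$ internal nodes. This proves \eqref{eq:walls} again.

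Put $m=\lceil1/p\rceil\le2/p$. If $|X|\le m$, then \eqref{eq:cs} gives $|X|\le12N$. Otherwise apply Theorem \ref{thm:part} to $X$. We obtain $u\ge|X|/(2m)$ groups $S_j$, each with $w(S_j)\ge1/(8p)$, and each half-space splits at most $C_0(2u)^{1-1/d}$ of them. Sum \eqref{eq:walls} over the groups and take expectations:
\[
\frac u{8p}\le\sum_{j=1}^uw(S_j)\le u+3NC_0(2u)^{1-1/d}.
\]
Since $p\le1/16$, this gives $u\le C(pN)^d$. Hence $|X|\le2mu\le Cp^{d-1}N^d$.
\end{proof}

\begin{remark}\label{rem:act}
The activation regions of a ReLU network of any depth also arise by cutting one convex cell at a time with a hyperplane, and $\nu$ is affine on each of them. The proofs of \eqref{eq:coarse} and \eqref{eq:walls} therefore apply with activation regions in place of the linear regions of $f$. If $N$ bounds their expected number, every $p$-reliable family has at most $CN(1+pN)^{d-1}$ members. This is sharp for all $d\ge2$ and $p\le1/4$, since the network \eqref{eq:net} has $3|J|+1$ activation regions.
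\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
For $p=N^{-\alpha}/4$ we have $\Lambda\le4$ if $\alpha=0$, and $\Lambda\le1+1/\alpha$ if $\alpha>0$. The claim follows from Theorem \ref{thm:rel}.
\end{proof}

\subsection{The dimension-free threshold}

\begin{proof}[Proof of Theorem \ref{thm:free}]
For a $p$-reliable family of size $M$, inequality \eqref{eq:cs} with $q=1-p$ gives $N(1+pM)\ge(1-p)^2M$. This is the first assertion.

Now let $pN\ge(1-p)^2$. Independently for each $i\in\{1,\dots,d\}$, leave $i$ uncolored with probability $p$, and otherwise give it a uniform color in $\{1,\dots,N\}$. Let $I_a$ be the set of indices with color $a$. For a positive integer $\lambda$, put
\[
f(x)=\lambda\max_{1\le a\le N}\sum_{i\in I_a}x_i,\qquad
g(x)=\lambda\|x\|_1+\lambda\Big|\sum_{i=1}^dx_i-1\Big|-s^{-1}(7/8).
\]
Adding a common linear function makes all slopes nonnegative integers. So $\nu=f-g$ is a tropical rational function, and $\cN(f)\le N$. Maxima and absolute values are computed by ReLU units, so $\nu$ is a stochastic network in which only the first layer is random.

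Write $\nu=s^{-1}(7/8)-\lambda\Delta$. If $a$ attains the maximum at $x$, then
\begin{equation}\label{eq:delta}
\Delta(x)\ge\sum_{i\notin I_a}|x_i|+\Big|\sum_{i=1}^dx_i-1\Big|\ge0 .
\end{equation}
If $i$ is colored, then $\Delta(e_i)=0$. Hence $\phi(e_i)\ge\frac34\cdot\frac78>\frac12$ and $\err(e_i)\le p$.

Put $\varepsilon=1/(4d)$, and choose $\lambda$ so large that $s(\nu(x))\le1/8$ whenever $\Delta(x)\ge\varepsilon$. Fix $x$ with $\|x-e_i\|_1=1/2$. Then $|x_i|\ge1/2$, and
\[
\frac12\le\Big|\sum_{j=1}^dx_j-1\Big|+2\sum_{j\ne i}|x_j| .
\]
So either $|\sum_jx_j-1|\ge\varepsilon$, or $|x_j|\ge\varepsilon$ for some $j\ne i$. In the first case \eqref{eq:delta} gives $\Delta(x)\ge\varepsilon$ in every realization. In the second it gives $\Delta(x)\ge\varepsilon$ unless $i$ and $j$ have the same color, an event of probability $(1-p)^2/N\le p$. In both cases $\phi(x)\le1/8+3p/4<1/2$ and $\err(x)\le p$.

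Every path from $e_i$ to another basis vector meets the sphere $\|x-e_i\|_1=1/2$. So $e_1,\dots,e_d$ are the witnesses of a $p$-reliable family.
\end{proof}

\end{document}
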